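\documentclass[11pt]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{as}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\baselineskip=17pt

\title[Discounted reward problems with finite value]{Smooth solutions to nondegenerate discounted reward control problems whose value is finite at one point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an infinite horizon discounted reward problem for a nondegenerate controlled diffusion on a connected open set, with a compact control set and locally regular coefficients. The discount rate and the reward may have any sign and any growth, and the diffusion matrix may be controlled. A control with infinite expected loss receives the payoff $-\infty$. We prove that the value function is identically $-\infty$, identically $+\infty$, or a classical solution to the HJB equation. In the last case we identify it among all solutions and construct nearly optimal stationary feedbacks. Under an additional tail condition at one point, every Borel maximizer in the equation is optimal. For a consumption - investment problem with utility $x^\gamma/\gamma$, $0<\gamma<1$, and convex compact constraints, finiteness of the value alone gives an optimal feedback.
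\end{abstract}

\maketitle

\section{Introduction}

We consider the maximization of a discounted reward over an infinite time horizon, when the discount rate depends on the state and the control, is unbounded, and may change sign. Zawisza \cite[Theorem 4.1]{Z16} proved that the value function is a classical solution to the HJB equation under two groups of hypotheses. First, the control set is compact, the diffusion matrix is the identity and the other coefficients are globally Lipschitz. Second, the expected discount factor and the expected discounted absolute reward at time $t$ have a bound $\kappa(t)$, uniform in the control and locally uniform in the initial state, such that $\kappa(t)$ and $e^{L_2t}\kappa(t)$ are integrable. Here $L_2$ is a one-sided Lipschitz constant of the drift. Whether a maximizer in the equation gives an optimal control is left open there.

We keep the control set compact and replace the global hypotheses by a necessary and sufficient one. For any nondegenerate controlled diffusion with locally regular coefficients on a connected open set (Assumption \ref{as1}), \emph{the value function is a classical solution if and only if it is finite at one point} (Theorem \ref{main}). The reward may have both signs, with the usual convention $\infty-\infty=-\infty$. When the value is finite, stationary feedbacks are nearly optimal, locally uniformly in the initial state (Theorem \ref{near}), although an optimal control may not exist. A tail condition at a single point, weaker than the hypotheses of \cite{Z16}, makes every Borel maximizer optimal from every point and gives a uniqueness class (Theorem \ref{ver}). This answers the question left open in \cite{Z16}. In our generality the finite horizon values need not converge to the infinite horizon one (Remark \ref{ex2}), so the approximation used in \cite{Z16} is not available. Instead we solve exit time problems on small balls, one after another, and apply the Harnack inequality. This is done twice: first for the smallest expected loss, and then, starting from its negative, for the value itself. The last section treats a consumption - investment problem with several factors.

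The method of \cite{Z16} goes back to Fleming and McEneaney \cite{FM}, and its finite horizon part was developed further by Zawisza \cite{Z18}. For a constant positive discount rate, a nonnegative cost and a controlled drift, the classical theory can be found in Arapostathis et al. \cite[Section 3.5]{ABG}. Discount rates of either sign have been treated through principal eigenvalues by Lions \cite{Li}, Quaas and Sirakov \cite{QS} and Pasinato and Sirakov \cite{PS} in bounded domains, and by Biswas and Roychowdhury \cite{BR} in $\R^N$. Recently Bertucci et al. \cite{BLL} solved a problem with a sign-changing discount rate for a reflected diffusion with quadratic control cost, assuming a lower bound on the running cost. Their controls are unbounded, as are those in the one-factor consumption problem of Gutekunst et al. \cite{GHH}, so these two works neither contain our results nor follow from them. We do not know an earlier result for rewards of both signs that requires no growth, Lyapunov or spectral condition.

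Several ideas are borrowed. Solving successively on balls is Poincar\'e's sweeping method. For linear equations with nonnegative data, the alternative ``finite everywhere or nowhere'' is a familiar consequence of the Harnack inequality, see Pinsky \cite{Pi}. The separate treatment of gains and losses comes from total reward Markov decision processes, see Feinberg \cite{Fe}, and Theorem \ref{near} is related to the countable state result of van der Wal \cite{vdW}.

\section{Model}

Let $\cO\subset\R^N$ be open and connected. Fix bounded open sets $\cO_n$ with $\overline{\cO}_n\subset\cO_{n+1}$ and $\bigcup_n\cO_n=\cO$. A \emph{reference system} is a filtered probability space satisfying the usual conditions, together with an $M$-dimensional Wiener process $W$ for its filtration. Given such a system, $\cD$ denotes the set of progressively measurable processes with values in a compact metric space $D$. For $\delta\in\cD$ the state $Y$ and the discount factor $Z$ satisfy
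\begin{equation}\label{sde}
\begin{aligned}
dY_t&=i(Y_t,\delta_t)\,dt+\sigma(Y_t,\delta_t)\,dW_t, & Y_0&=y\in\cO,\\
dZ_t&=Z_t\bigl(h(Y_t,\delta_t)\,dt+l(Y_t,\delta_t)\cdot dW_t\bigr), & Z_0&=1.
\end{aligned}
\end{equation}
The model of \cite{Z16} has $\cO=\R^N$, $\sigma=I$ and $l=0$, so that $Z_t=\exp\int_0^th(Y_s,\delta_s)\,ds$. The term $l$ will spare us a change of measure in Section \ref{cons}. The following assumption is in force throughout.

\begin{as}\label{as1}
The functions $\sigma,i,l,h$ and the reward $f$ are continuous on $\cO\times D$, and $a=\sigma\sigma^{\top}$ is positive definite at every point. On each compact subset of $\cO$, uniformly in $\delta$, the functions $\sigma,i$ are Lipschitz continuous in $y$ and $l,h,f$ are H\"older continuous in $y$.
\end{as}

System \eqref{sde} has a unique solution up to the time $\zeta=\lim_n\tau_n$, where $\tau_n$ is the first exit time of $Y$ from $\cO_n$. We put $\theta_n=n\wedge\tau_n$, and for a function $g$ on $\cO\times D$ we write $g_t=g(Y_t,\delta_t)$. The expected gain and the expected loss are
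\[
J^{\pm}(y,\delta)=\E_y\int_0^\zeta Z_tf_t^{\pm}\,dt.
\]
The payoff is $J=J^+-J^-$ if $J^-<\infty$, and $J=-\infty$ otherwise. Define
\[
v(y)=\sup_{\delta\in\cD}J(y,\delta),\qquad w(y)=\inf_{\delta\in\cD}J^-(y,\delta),\qquad p(y)=\sup_{\delta\in\cD}J^+(y,\delta).
\]
Clearly $-w\le v\le p$. The HJB equation for the value function $v$ is
\begin{equation}\label{hjb}
F[u]:=\max_{\delta\in D}\bigl(L^\delta u+f(y,\delta)\bigr)=0,\qquad y\in\cO,
\end{equation}
where
\[
L^\delta u=\tfrac12\operatorname{tr}(a\nabla^2u)+(i+\sigma l)\cdot\nabla u+hu.
\]
We call a function \emph{smooth} if it belongs to $\cC^2(\cO)$ and its second derivatives are H\"older continuous on compact sets, with an exponent that may depend on the set.

For given $y$ and $\delta$, a finite stopping time $\rho$ is \emph{regular} if $\rho\le\tau_n$ for some $n$ and $\E_y[Z_\rho+\int_0^\rho Z_t\,dt]<\infty$. We use It\^o's formula in the following form. Let $K\subset U\subset\cO$, with $K$ compact and $U$ open, and let $u\in\cC(\cO)\cap\cC^2(U)$. Let $\rho$ be regular, and let $\rho'$ be a stopping time such that $\rho\le\rho'\le\rho+T$ for a constant $T$, and $Y_t\in K$ for $\rho\le t<\rho'$. Then
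\begin{equation}\label{ito}
\E_y\sup_{\rho\le t\le\rho'}Z_t<\infty,\qquad
\E_y\bigl[Z_{\rho'}u(Y_{\rho'})-Z_\rho u(Y_\rho)\bigr]=\E_y\int_\rho^{\rho'}Z_tL^{\delta_t}u(Y_t)\,dt.
\end{equation}
Indeed, $h$ and $l$ are bounded on $K\times D$, so Doob's inequality bounds the conditional expectation at time $\rho$ of $\sup_{[\rho,\rho']}Z/Z_\rho$ by a constant. The local martingale in It\^o's formula is dominated by a multiple of $\sup_{[\rho,\rho']}Z$, so it has mean zero. In particular, every stopping time bounded by some $\theta_n$ is regular.

A \emph{feedback} is a Borel map $\phi:\cO\to D$. By compactness and continuity, all maxima and minima over $D$ below are attained by feedbacks. A control is \emph{generated by $\phi$ from $y$} if $\delta_t=\phi(Y_t)$ for $t<\zeta$. Such a control exists on a suitable reference system: equations with bounded Borel coefficients and uniformly nondegenerate diffusion have Markov families of weak solutions \cite{Kr}, and these can be pasted at the times $\tau_n$. If $\sigma=I$, it exists on every reference system \cite{Ve}. Our statements about feedbacks hold for every generated control on every reference system, so uniqueness in law is not needed.

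The next condition is not needed for smoothness. We use it only in Theorem \ref{ver}.

\begin{as}\label{as2}
There is a point $y_0\in\cO$ such that $w(y_0)<\infty$ and
\[
\eps_n:=\sup_{\delta\in\cD}\E_{y_0}\int_{\theta_n}^\zeta Z_tf_t^+\,dt\longrightarrow0\qquad\text{as }n\to\infty.
\]
\end{as}

The hypotheses of \cite[Theorem 4.1]{Z16} imply both assumptions, by the following observation.

\begin{prop}\label{old}
Let $\cO=\R^N$, $\cO_n=\{|y|<n\}$, $\sigma=I$, $l=0$, and let $i,h,f$ be continuous and globally Lipschitz in $y$, uniformly in $\delta$. Suppose that for one point $y_0$ there is $\kappa\in L^1(0,\infty)$ with $\E_{y_0}Z_t|f_t|\le\kappa(t)$ for all $t>0$ and $\delta\in\cD$. Then Assumptions \ref{as1} and \ref{as2} hold.
\end{prop}

\begin{proof}
Only $\eps_n\to0$ needs a proof. Fix $T$. Gronwall's lemma gives $\max_{t\le T}|Y_t|\le\xi:=C(1+\max_{t\le T}|W_t|)$, and hence $\int_0^TZ_t|f_t|\,dt\le C'e^{C'\xi}$, with constants independent of $\delta$. For $n\ge T$ we get
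\[
\eps_n\le C'\,\E\bigl[e^{C'\xi};\ \xi\ge n\bigr]+\int_T^\infty\kappa(t)\,dt.
\]
Since $e^{C'\xi}$ is integrable, it remains to let $n\to\infty$ and then $T\to\infty$.
\end{proof}

\section{Exit time problem}

In this section $g$ is a function with the same regularity as $f$, and $\Phi$ is either of the operators
\[
\Phi[u]=\max_{\delta\in D}(L^\delta u+g),\qquad \Phi[u]=\min_{\delta\in D}(L^\delta u+g).
\]
Changing the signs of $u$ and $g$ turns one equation $\Phi[u]=0$ into the other. We rely on two known facts about a ball $B$ and a compact set $K\subset B$.

\begin{enumerate}[(A)]
\item (Safonov \cite{Sa}.) Consider a uniformly elliptic Bellman equation in $B$. Suppose that its coefficients and free terms are bounded in a H\"older space on $\overline B$, uniformly in the control, and that its zero order coefficients are nonpositive. Then for any continuous boundary data it has a unique solution $u\in\cC^2(B)\cap\cC(\overline B)$, and
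\begin{equation}\label{schauder}
\|u\|_{\cC^{2,\alpha}(K)}\le C\bigl(1+\sup_B|u|\bigr).
\end{equation}
Here $\alpha>0$ and $C$ depend only on $K$, $B$, the ellipticity constants and the H\"older exponent and bounds.

\item (Krylov--Safonov Harnack inequality, see \cite[Theorems 9.20 and 9.22]{GT}.) Let $L$ be a linear uniformly elliptic operator with bounded measurable coefficients, with no sign condition on the zero order one. If $z\in\cC^2(B)$ and $z\ge0$, then $\sup_Kz\le C(\inf_Kz+\sup_B|Lz|)$. The constant depends only on $K$, $B$, the ellipticity constants and the bounds on the coefficients.
\end{enumerate}

For an open ball $B$ with centre $\bar y$ and radius $R$, put
\[
\psi(y)=\max\{1,\ 2-|y-\bar y|^2/R^2\}.
\]
We call $B$ \emph{small} if $\overline B\subset\cO$ and $L^\delta\psi\le-1$ in $B$ for all $\delta\in D$. Since $L^\delta\psi=-R^{-2}\operatorname{tr}a+O(R^{-1})$ in $B$ as $R\to0$, every point of $\cO$ is the centre of a small ball.

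\begin{lem}\label{local}
Let $B$ be a small ball.
\begin{enumerate}[(i)]
\item Let $U\subset B$ be open and $u_1,u_2\in\cC^2(U)\cap\cC(\overline U)$. If $\Phi[u_1]\ge0\ge\Phi[u_2]$ in $U$ and $u_1\le u_2$ on $\partial U$, then $u_1\le u_2$ in $U$.
\item For $u\in\cC(\cO)$ there is a unique function $T_Bu\in\cC(\cO)\cap\cC^2(B)$ that equals $u$ outside $B$ and satisfies $\Phi[T_Bu]=0$ in $B$. Estimate \eqref{schauder} holds for $T_Bu$, and the map $T_B$ preserves order.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that $m=\max_{\overline U}(u_1-u_2)/\psi>0$. Then $u_1-u_2-m\psi$ attains its maximum, equal to zero, at a point of $U$. At that point $L^\delta(u_1-u_2)\le mL^\delta\psi\le-m$ for all $\delta$, so $\Phi[u_1]\le\Phi[u_2]-m$. This contradiction proves (i). For (ii), write the unknown function as $\psi z$. The equation for $z$ has zero order coefficients $L^\delta\psi\le-1$, so (A) applies. Uniqueness and monotonicity follow from (i).
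\end{proof}

Fix a countable cover of $\cO$ by small balls, and a sequence $B_1,B_2,\dots$ of its members in which each member occurs infinitely often. The \emph{sweeping sequence} of $u_0$ for $\Phi$ is defined by $u_k=T_{B_k}u_{k-1}$.

\begin{prop}\label{sweep}
Let $u_0\in\cC^2(\cO)$ and $\Phi[u_0]\ge0$. Then the sweeping sequence is nondecreasing, and its limit $u_\infty$ is either identically $+\infty$ or a smooth solution to $\Phi[u]=0$. Moreover, $u_\infty\le\bar u$ for every $\bar u\in\cC^2(\cO)$ with $\Phi[\bar u]\le0$ and $\bar u\ge u_0$.
\end{prop}

\begin{proof}
Call $u\in\cC(\cO)$ a subfunction if $u\le T_Bu$ for every small ball $B$. By Lemma \ref{local}, $u_0$ is a subfunction. We check that if $u$ is a subfunction, then so is $\tilde u=T_Bu$. Let $B'$ be small and $z=T_{B'}\tilde u$. Then $z\ge T_{B'}u\ge u$, so $z\ge\tilde u$ outside $B$. Also $z=\tilde u$ outside $B'$. In $B\cap B'$ both functions solve the equation, so $z\ge\tilde u$ there by Lemma \ref{local}(i). Hence all $u_k$ are subfunctions and the sequence is nondecreasing. Since $T_B\bar u\le\bar u$, induction gives $u_k\le\bar u$.

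Let $B$ belong to the cover, and consider the indices $k$ with $B_k=B$. For each of them there is a feedback $\phi_k$ with $L^{\phi_k}u_k+g(\cdot,\phi_k)=0$ in $B$. The functions $z_k=u_k-\min_{\overline B}u_0$ are nonnegative in $B$, and $|L^{\phi_k}z_k|$ is bounded there uniformly in $k$. By (B), $u_\infty$ is either infinite throughout $B$ or locally bounded in $B$. As $\cO$ is connected, the same alternative holds in $\cO$. In the second case, \eqref{schauder} and the Arzel\`a--Ascoli theorem show that this subsequence converges in $\cC^2$ on compact subsets of $B$. The limit solves the equation and has locally H\"older second derivatives.
\end{proof}

The next two lemmas connect this construction with the control problem. Both concern the inequality
\begin{equation}\label{steer}
Z_t\bigl(L^{\delta_t}u(Y_t)+g_t\bigr)\ge-\eps e^{-t}.
\end{equation}

\begin{lem}\label{exit}
Let $B$ be small, let $\rho$ be regular and put $\rho'=\inf\{t\ge\rho:Y_t\notin B\}$. Then $\rho'$ is regular. If $u\in\cC(\cO)\cap\cC^2(B)$, $\eps\ge0$ and \eqref{steer} holds for $\rho\le t<\rho'$, then
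\begin{equation}\label{exitineq}
\E_yZ_\rho u(Y_\rho)\le\E_y\Bigl[\int_\rho^{\rho'}Z_tg_t\,dt+Z_{\rho'}u(Y_{\rho'})\Bigr]+\eps.
\end{equation}
\end{lem}

\begin{proof}
The time $\rho'$ is finite, because the coefficients are bounded and uniformly nondegenerate in $B$. It is also bounded by some $\tau_n$. Put $\rho'_T=\rho'\wedge(\rho+T)$. Apply \eqref{ito} in concentric balls increasing to $B$. By dominated convergence, with a multiple of $\sup_{[\rho,\rho'_T]}Z$ as majorant, we obtain \eqref{exitineq} with $\rho'_T$ in place of $\rho'$.

The choice $u=-\psi$, $g=-1$, $\eps=0$ is allowed for every control and gives
\[
\E_y\Bigl[\int_\rho^{\rho'_T}Z_t\,dt+Z_{\rho'_T}\Bigr]\le2\,\E_yZ_\rho.
\]
By Fatou's lemma $\rho'$ is regular. Furthermore, $T\mapsto\E_y[Z_{\rho+T};\ \rho+T<\rho']$ is integrable on $(0,\infty)$, so it tends to zero along some sequence $T_j\to\infty$. Since $u$ and $g$ are bounded on $\overline B$, passing to the limit along this sequence proves \eqref{exitineq}.
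\end{proof}

\begin{lem}\label{control}
Let $U\subset\cO$ be open, $u\in\cC^2(U)$ and $\max_\delta(L^\delta u+g)\ge0$ in $U$. Let $y$, a control, a regular time $\rho$ and $\eps>0$ be given. Then the control can be changed on $[\rho,\infty)$, within $\cD$, so that \eqref{steer} holds for $\rho\le t<\rho_U:=\zeta\wedge\inf\{t\ge\rho:Y_t\notin U\}$.
\end{lem}

\begin{proof}
Put $G(y,\delta)=L^\delta u(y)+g(y,\delta)$ and take a Borel map $\phi$ with $G(y,\phi(y))\ge0$ in $U$. Let $s_0=\rho$. If $s_j<\rho_U$, use the constant action $\phi(Y_{s_j})$ from $s_j$ until the first time $s_{j+1}$ at which equality holds in \eqref{steer} or $\rho_U$ is reached. Otherwise put $s_{j+1}=s_j$. From $s=\lim_js_j$ onwards use any fixed action. This defines an element of $\cD$ for which \eqref{steer} holds on $[\rho,s)$.

On the event $\{s<\rho_U\}$ we would have $Y_{s_j}\to Y_s\in U$ and
\[
G(Y_{s_j},\phi(Y_{s_j}))\ge0,\qquad G(Y_{s_{j+1}},\phi(Y_{s_j}))=-\eps e^{-s_{j+1}}/Z_{s_{j+1}}\longrightarrow-\eps e^{-s}/Z_s<0.
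\]
This contradicts the uniform continuity of $G$ on compact subsets of $U\times D$. Hence $s=\rho_U$.
\end{proof}

\section{Infinite horizon problem}

We can now prove the main result.

\begin{thm}\label{main}
Suppose that Assumption \ref{as1} holds.
\begin{enumerate}[(i)]
\item Either $w\equiv+\infty$, in which case $v\equiv-\infty$, or $w$ is a smooth solution to
\begin{equation}\label{loss}
\min_{\delta\in D}\bigl(L^\delta w+f^-(y,\delta)\bigr)=0,
\end{equation}
and it is the smallest nonnegative $\cC^2$ solution.
\item If $w$ is finite, then either $v\equiv+\infty$ or $v$ is a smooth solution to \eqref{hjb}. The second case occurs if and only if the set
\[
\mathcal S=\bigl\{u\in\cC^2(\cO):\ F[u]\le0\ \text{ and }\ u\ge-Cw\ \text{ for some constant }C\ge0\bigr\}
\]
is nonempty, and then $v$ is its smallest element.
\end{enumerate}
In particular, $v$ is a smooth solution to \eqref{hjb} if and only if it is finite at one point. The functions $v$ and $w$ do not depend on the reference system.
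\end{thm}

\begin{proof}
\emph{Step 1: the smallest expected loss.} Let $(w_k)$ be the sweeping sequence of $w_0=0$ for the operator in \eqref{loss}, and let $w_\infty$ be its limit. We claim that for every $y$, every control and every regular $\rho$,
\begin{equation}\label{tail}
\E_yZ_\rho w_k(Y_\rho)\le\E_y\int_\rho^\zeta Z_tf_t^-\,dt,\qquad k=0,1,\dots,\infty.
\end{equation}
This is clear for $k=0$. In $B_k$ we have $L^\delta w_k+f^-\ge0$ for all $\delta$, and outside $B_k$ we have $w_k=w_{k-1}$. So Lemma \ref{exit} gives a regular $\rho'$ with
\[
\E_yZ_\rho w_k(Y_\rho)\le\E_y\Bigl[\int_\rho^{\rho'}Z_tf_t^-\,dt+Z_{\rho'}w_{k-1}(Y_{\rho'})\Bigr].
\]
Now \eqref{tail} follows by induction, and for $k=\infty$ by monotone convergence. Taking $\rho=0$ we get $w_\infty\le w$. If $w_\infty\equiv+\infty$, then $w\equiv+\infty$ and $v\equiv-\infty$.

Otherwise, by Proposition \ref{sweep}, $w_\infty$ is smooth and is the smallest nonnegative solution to \eqref{loss}. Apply Lemma \ref{control} with $U=\cO$, $u=-w_\infty$ and $g=-f^-$. Use \eqref{ito} on $[\rho,\tau_n\wedge(\rho+n)]$, drop the terminal term using $w_\infty\ge0$, and let $n\to\infty$. We find that any control can be changed from a regular time $\rho$ onwards so that
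\begin{equation}\label{finish}
\E_y\int_\rho^\zeta Z_tf_t^-\,dt\le\E_yZ_\rho w_\infty(Y_\rho)+\eps.
\end{equation}
With $\rho=0$ this gives $w\le w_\infty$. Hence $w=w_\infty$ and (i) is proved. From now on $w$ is finite.

\emph{Step 2: every $u\in\mathcal S$ satisfies $u\ge v$.} Let $J^-(y,\delta)<\infty$. By \eqref{ito} and \eqref{tail},
\[
\E_y\int_0^{\theta_n}Z_tf_t\,dt\le u(y)-\E_yZ_{\theta_n}u(Y_{\theta_n})\le u(y)+C\,\E_y\int_{\theta_n}^\zeta Z_tf_t^-\,dt.
\]
The last expectation tends to zero, and the left side tends to $J(y,\delta)$. Thus $J(y,\delta)\le u(y)$.

\emph{Step 3: a lower bound.} Since $f\ge-f^-$, equation \eqref{loss} gives $F[-w]\ge0$. Let $(u_k)$ be the sweeping sequence of $u_0=-w$ for $F$. Fix $k$, $y$, $\eps>0$, a control and a regular time $\rho$. We visit the balls in reverse order. Put $\rho_k=\rho$. For $j=k,k-1,\dots,1$, change the control from $\rho_j$ onwards by Lemma \ref{control} with $U=B_j$, $u=u_j$, $g=f$, and put
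\begin{equation}\label{times}
\rho_{j-1}=\inf\{t\ge\rho_j:Y_t\notin B_j\}.
\end{equation}
By Lemma \ref{exit} all these times are regular. Moreover $u_j(Y_{\rho_{j-1}})=u_{j-1}(Y_{\rho_{j-1}})$. Adding the $k$ inequalities \eqref{exitineq}, we get
\begin{equation}\label{chain}
\E_yZ_\rho u_k(Y_\rho)\le\E_y\Bigl[\int_\rho^{\rho_0}Z_tf_t\,dt-Z_{\rho_0}w(Y_{\rho_0})\Bigr]+k\eps.
\end{equation}
Take $\rho=0$ and continue from $\rho_0$ as in \eqref{finish}. Since $\rho_0$ is regular, the resulting control has $J^-<\infty$. Its payoff is at least $u_k(y)-(k+1)\eps$. Therefore $u_\infty\le v$.

\emph{Step 4: conclusion.} If $u_\infty\equiv+\infty$, then $v\equiv+\infty$, and $\mathcal S$ is empty by Step 2. Otherwise $u_\infty$ is a smooth solution to \eqref{hjb} with $u_\infty\ge-w$. Then $u_\infty\in\mathcal S$, and Steps 2 and 3 show that $v=u_\infty$ is the smallest element of $\mathcal S$. Finally, the sweeping sequences do not involve the reference system.
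\end{proof}

A maximizer in \eqref{hjb} may be a poor control even when $v$ is bounded, see Remark \ref{ex1}. Good feedbacks are obtained from a penalized equation.

\begin{thm}\label{near}
Suppose that Assumption \ref{as1} holds and $v$ is finite at one point. Then there are feedbacks $\phi_n$ and smooth functions $v_n$, converging to $v$ in $\cC^2$ on compact sets, such that
\[
J(y,\delta)\ge v_n(y)
\]
for every $y\in\cO$ and every control $\delta$ generated by $\phi_n$ from $y$. Moreover, $L^{\phi_n}v+f(\cdot,\phi_n)\to0$ locally uniformly.
\end{thm}

\begin{proof}
Put $V=v+w\ge0$ and let $\phi_0$ be a Borel minimizer in \eqref{loss}. Then $L^{\phi_0}V\le-f^+(\cdot,\phi_0)\le0$. By the strong maximum principle \cite[Theorem 3.5]{GT}, applied with $-h^-$ in place of $h$, either $V\equiv0$ or $V>0$ everywhere. In the first case take $\phi_n=\phi_0$ and $v_n=v$. Indeed, \eqref{ito} gives $J^-(y,\delta)\le w(y)=-v(y)$ for generated controls. Also $L^{\phi_0}v+f=f^+\ge0$, so $\phi_0$ is a maximizer in \eqref{hjb}.

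Let $V>0$ and fix $n\ge1$. Choose $\chi\in\cC^\infty(\cO)$ with values in $(0,1]$, equal to $1$ on $\cO_n$, such that $\eta_m:=\sup_{\cO\setminus\cO_m}\chi\to0$. Define
\[
\bar u=\chi V-w,\qquad \beta=\frac1n+\frac{(F[\bar u])^+}{\chi V},\qquad
F_n[u]=\max_{\delta\in D}\Bigl(L^\delta u+f-\frac{f^+}n\Bigr)-\beta(u+w).
\]
The function $\beta$ is H\"older continuous on compact sets. It equals $1/n$ on $\cO_n$, where $\bar u=v$. Thus $F_n$ is an operator of the form \eqref{hjb}, with data $h-\beta$ and $f-f^+/n-\beta w$ that satisfy Assumption \ref{as1}. We have $F_n[-w]\ge0$, because $f-f^+/n\ge-f^-$. We also have $F_n[\bar u]\le F[\bar u]-\beta\chi V\le0$. Proposition \ref{sweep} gives a smooth function $v_n$ with
\[
F_n[v_n]=0,\qquad -w\le v_n\le\bar u\le v.
\]
Let $\phi_n$ be a Borel maximizer in this equation, and put $z=v_n+w$, $q=v-v_n$. Then $0\le z\le\chi V$ and $q\ge(1-\chi)V$. With $f$ evaluated at $\phi_n$,
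\begin{equation}\label{pen}
L^{\phi_n}v_n+f=\frac{f^+}n+\beta z\ge0,\qquad L^{\phi_n}q\le-\frac{f^++z}n.
\end{equation}

Let $\delta$ be generated by $\phi_n$ from $y$, and put $s=T\wedge\tau_m$. The second inequality in \eqref{pen} gives
\[
\E_yZ_sq(Y_s)+\frac1n\,\E_y\int_0^sZ_t\bigl(f_t^++z(Y_t)\bigr)\,dt\le q(y).
\]
Hence $J^+(y,\delta)<\infty$, and the function $R(T)=\E_y[Z_Tz(Y_T);\ T<\zeta]$ is integrable on $(0,\infty)$. For large $m$ we have $z\le\eta_m(1-\eta_m)^{-1}q$ outside $\cO_m$. Since $v_n\le z$, the first inequality in \eqref{pen} gives
\[
v_n(y)+\E_y\int_0^sZ_tf_t^-\,dt\le J^+(y,\delta)+\E_yZ_sz(Y_s)\le J^+(y,\delta)+R(T)+\frac{\eta_m}{1-\eta_m}\,q(y).
\]
Let $m\to\infty$, and then let $T\to\infty$ along a sequence on which $R(T)\to0$. We obtain $J^-(y,\delta)<\infty$ and $J(y,\delta)\ge v_n(y)$.

On a fixed small ball and for large $n$, the equation for $v_n$ has data $h-1/n$ and $f-(f^++w)/n$. So \eqref{schauder} holds uniformly in $n$, and $(v_n)$ is relatively compact in $\cC^2$ on compact sets. Every limit point solves \eqref{hjb} and lies between $-w$ and $v$, so it equals $v$ by Theorem \ref{main}(ii). The last assertion follows from this convergence and the equality in \eqref{pen}, since $\beta=1/n$ on $\cO_n$.
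\end{proof}

We turn to exact optimality. By Proposition \ref{old}, the next theorem applies in particular under the hypotheses of \cite[Theorem 4.1]{Z16}.

\begin{thm}\label{ver}
Suppose that Assumptions \ref{as1} and \ref{as2} hold. Then $v,w,p$ are smooth, and $v$ is the only solution $u\in\cC^2(\cO)$ to \eqref{hjb} such that $-Cw\le u\le Cp$ for some constant $C\ge0$. If $\phi$ is a Borel maximizer in \eqref{hjb} for $v$, then $J(y,\delta)=v(y)$ for every $y\in\cO$ and every control $\delta$ generated by $\phi$ from $y$.
\end{thm}

\begin{proof}
The expected gain up to $\theta_n$ is bounded uniformly in the control, so $p(y_0)<\infty$ and $v(y_0)$ is finite. By Theorem \ref{main}, applied to the rewards $f$ and $f^+$, the functions $v,w,p$ are smooth and independent of the reference system, and $L^\delta p\le-f^+\le0$ for all $\delta$. The main point is to prove that
\begin{equation}\label{trans}
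\lim_{n\to\infty}\E_yZ_{\theta_n}p(Y_{\theta_n})=0
\end{equation}
for every $y$ and every control on every reference system.

Apply \eqref{chain} with $y=y_0$ and $\rho=\theta_n$ to the reward $f^+$, whose smallest expected loss is zero. Changing the control from $\theta_n$ onwards does not affect the left side, and the right side is at most $\eps_n+k\eps$. Letting $\eps\to0$ and $k\to\infty$, we get
\begin{equation}\label{one}
\E_{y_0}Z_{\theta_n}p(Y_{\theta_n})\le\eps_n\qquad\text{for all }\delta\in\cD.
\end{equation}

Let $(-q_k)$ be the sweeping sequence of $-p$ for the operator $u\mapsto\min_\delta L^\delta u$. Proposition \ref{sweep} with $\bar u=0$ shows that $q_k$ decreases to a smooth function $q$ with $0\le q\le p$ and $\max_\delta L^\delta q=0$. Use Lemma \ref{control} with $U=\cO$, $u=q$, $g=0$ and $\rho=0$. Together with \eqref{ito} and \eqref{one}, it gives $q(y_0)\le\eps+\eps_n$. Hence $q(y_0)=0$, and $q\equiv0$ by (B) and connectedness.

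Now take any $y$ and any control. Fix $k$, put $\rho_k=0$ and define $\rho_0$ by \eqref{times}, this time without changing the control. Since $L^\delta(-q_j)\ge0$ in $B_j$ for all $\delta$, Lemma \ref{exit} gives $\E_yZ_{\rho_0}p(Y_{\rho_0})\le q_k(y)$. For fixed $T$ and large $n$ we have $\rho_0\wedge T\le\theta_n$. As $L^\delta p\le0$, it follows that
\[
\limsup_{n\to\infty}\E_yZ_{\theta_n}p(Y_{\theta_n})\le\E_yZ_{\rho_0\wedge T}\,p(Y_{\rho_0\wedge T})\le q_k(y)+C_k\,\E_y[Z_T;\ T<\rho_0],
\]
where $C_k$ is the supremum of $p$ on $B_1\cup\dots\cup B_k$. The last expectation is integrable in $T$, because $\rho_0$ is regular. So the left side is at most $q_k(y)$, which tends to zero. This proves \eqref{trans}.

Let $u$ solve \eqref{hjb} with $-Cw\le u\le Cp$. The function $v$ is such a solution. Suppose that a control satisfies \eqref{steer} on $[0,\zeta)$ for this $u$, with $g=f$ and some $\eps\ge0$. Then
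\[
u(y)+\E_y\int_0^{\theta_n}Z_tf_t^-\,dt\le J^+(y,\delta)+C\,\E_yZ_{\theta_n}p(Y_{\theta_n})+\eps.
\]
Since $J^+\le p<\infty$, \eqref{trans} gives $u(y)\le J(y,\delta)+\eps$. By Lemma \ref{control} such controls exist for all $\eps>0$, so $u\le v$. Theorem \ref{main}(ii) gives $u\ge v$. Finally, a control generated by a maximizer satisfies \eqref{steer} with $u=v$ and $\eps=0$, so it is optimal.
\end{proof}

Three examples show the limits of these results. In all of them $Y=y+W$ and $l=0$.

\begin{rem}\label{ex1}
\emph{A finite value need not be attained.} Let $\cO=\R$, $D=[0,1]$, $h=-\delta$ and $f=\delta g(y)$, where $g(y)=y^2/(1+y^2)$. Since $\int_0^\infty\delta_tZ_t\,dt\le1$ and $0\le g<1$, every control has $0\le J<1$. By Theorem \ref{main}, $\frac12v''+(g-v)^+=0$. So $v$ is concave and bounded, hence constant, and the equation forces $v\equiv1$. No control is optimal. The only maximizer is $\phi\equiv0$, and its payoff is $0$. Thus Assumption \ref{as2} in Theorem \ref{ver} cannot be replaced by finiteness of $w$ and $p$.
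\end{rem}

\begin{rem}\label{ex2}
\emph{Finite horizon values need not converge to $v$.} Keep $\cO$, $D$ and $h$ from Remark \ref{ex1}, and let $f=(\frac12+\delta)\sin y$. Then $L^\delta\sin+f=0$ for all $\delta$, so
\[
\E_y\int_0^TZ_tf_t\,dt=\sin y-\E_yZ_T\sin Y_T.
\]
The control $\delta\equiv1$ has finite expected loss and payoff $\sin y$. Also $w(y)\ge\frac12\E_y\int_0^\infty e^{-t}(\sin Y_t)^-\,dt$, and the right side is positive, continuous and periodic. Hence $\sin\in\mathcal S$ and $v(y)=\sin y$, although $p\equiv+\infty$ (take $\delta\equiv0$).

For the horizon $T$, use $\delta=0$ before $T-1$ and $\delta=\mathbf 1_{\{\sin Y_{T-1}>0\}}$ afterwards. The law of $Y_T$ modulo $2\pi$ tends to the uniform one, so
\[
-\E_yZ_T\sin Y_T=e^{-1/2}\,\E_y\bigl[(\sin Y_{T-1})^--e^{-1}(\sin Y_{T-1})^+\bigr]\longrightarrow\frac{e^{-1/2}(1-e^{-1})}{\pi}>0.
\]
The lower limit of the finite horizon values is therefore strictly larger than $v$.
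\end{rem}

\begin{rem}\label{ex3}
\emph{Compactness of $D$ cannot be dropped, even for an analytic Hamiltonian.} Let $\cO$ be the unit ball in $\R^N$, $N\ge10$. Take $h=(N-2)\delta$ and $f=(N-2)\delta(1-\log\delta)$ for $\delta\ge0$. The HJB equation is
\[
\tfrac12\Delta u+(N-2)e^u=0.
\]
Let $v^m$ be the value for $D=[0,m]$, so that $v=\sup_mv^m$ is the value over all bounded controls. The function $-2\log|y|$ solves the equation in the punctured ball, and $Y$ never hits the origin if $y\ne0$. Theorem \ref{main} in the punctured ball gives $0\le v^m\le-2\log|y|$. So $v$ is finite away from the origin.

By Theorem \ref{main} in the whole ball, $v^m$ is smooth and superharmonic. It is radial, so its maximum is at the origin. If $v(0)$ were finite, then for $m>e^{v(0)}$ the function $v^m$ would be a bounded classical radial solution of the displayed equation with zero boundary values. For $N\ge10$ there is no such solution, by Joseph and Lundgren \cite{JL}. Hence $v(0)=+\infty$.
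\end{rem}

\section{Optimal consumption - investment problem}\label{cons}

Let the factor process solve $dY_t=i(Y_t)\,dt+\sigma(Y_t)\,dW_t$ and never leave $\cO$. Assume that $i,\sigma$ are locally Lipschitz and $\sigma\sigma^\top$ is positive definite. The market has an interest rate $r(Y_t)$ and $d$ stocks with excess returns $b(Y_t)$ and a $d\times M$ volatility matrix $\Sigma(Y_t)$. Assume that $r,b,\Sigma$ are locally H\"older and $\Sigma\Sigma^\top$ is positive definite. The portfolio weights and the consumption rate $\delta=(\pi,c)$ take values in a convex compact set $D\subset\R^d\times[0,\infty)$ that contains a point with $c>0$. The wealth satisfies
\[
dX_t=X_t\bigl(r(Y_t)+\pi_t\cdot b(Y_t)-c_t\bigr)\,dt+X_t\pi_t^\top\Sigma(Y_t)\,dW_t,\qquad X_0=x>0.
\]
For $0<\gamma<1$ and $\lambda\in\R$ the investor maximizes
\[
\mathcal K^{\pi,c}(x,y)=\E_{x,y}\int_0^\infty e^{-\lambda t}\frac{(c_tX_t)^\gamma}{\gamma}\,dt.
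\]
The process $Z_t=e^{-\lambda t}(X_t/x)^\gamma$ solves \eqref{sde} with
\[
h=\gamma(r+\pi\cdot b-c)-\tfrac12\gamma(1-\gamma)|\Sigma^\top\pi|^2-\lambda,\qquad l=\gamma\Sigma^\top\pi.
\]
With $f=c^\gamma$, Assumption \ref{as1} holds, $w=0$ and $\mathcal K^{\pi,c}(x,y)=\gamma^{-1}x^\gamma J(y,\delta)$.

The one-factor version was treated in \cite[Section 5]{Z16} under global Lipschitz, dissipativity and integrability conditions. In the present nondegenerate setting none of these is needed, and neither is Assumption \ref{as2}. Convexity prevents the loss of reward seen in Remark \ref{ex1}, much as in Kramkov and Schachermayer \cite{KS}. We express this through a splitting of Brezis--Lieb type \cite{BL}.

\begin{prop}
In the above model, suppose that $\sup_{\pi,c}\mathcal K^{\pi,c}(x,y)$ is finite for one pair $(x,y)$. Then it equals $\gamma^{-1}x^\gamma v(y)$ for all $(x,y)$, where $v$ is smooth, positive, and the smallest nonnegative $\cC^2$ solution to \eqref{hjb}. The maximizer $\phi^*(y)$ in this equation is unique, and $(\pi_t,c_t)=\phi^*(Y_t)$ is optimal for every $(x,y)$.
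\end{prop}

\begin{proof}
A constant control with $c>0$ shows that $v>0$, and the other assertions about $v$ follow from Theorem \ref{main}. Since $v>0$, the expression $L^\delta v(y)+c^\gamma$ is strictly concave in $(\pi,c)$, so its maximizer is unique. By the last assertion of Theorem \ref{near} and the compactness of $D$, the feedbacks $\phi_n$ converge pointwise to $\phi^*$.

Fix $y$ and take $x=1$. As $Y$ is uncontrolled, $\delta^n=\phi_n(Y)$ and $\delta^*=\phi^*(Y)$ belong to $\cD$. Let $X^n,X^*$ be the corresponding wealth processes, and let $A^n=c^nX^n$ and $A^*=c^*X^*$. Dominated convergence for ordinary and stochastic integrals gives $\log X^n_t\to\log X^*_t$ in probability for each $t$. After passing to a subsequence, $A^n\to A^*$ almost everywhere for $dt\otimes P$. Put
\[
I(A)=\E_y\int_0^\infty e^{-\lambda t}A_t^\gamma\,dt,\qquad \Lambda=v(y)-I(A^*)\ge0.
\]
Theorem \ref{near} gives $I(A^n)\to v(y)$. If $G\ge0$ and $I(G)<\infty$, then $0\le(G+A^n)^\gamma-(A^n)^\gamma\le G^\gamma$. Dominated convergence therefore yields
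\begin{equation}\label{split}
I(G+A^n)\longrightarrow I(G+A^*)+\Lambda.
\end{equation}

The sum $X^n+X^k$ is the wealth process with initial value $2$ for the control
\[
\frac{X^n\delta^n+X^k\delta^k}{X^n+X^k},
\]
which takes values in $D$ by convexity. Its consumption is $A^n+A^k$, so $I(A^n+A^k)\le2^\gamma v(y)$. Let $k\to\infty$ and then $n\to\infty$, using \eqref{split} each time. We get $2^\gamma I(A^*)+2\Lambda\le2^\gamma v(y)$, that is, $2\Lambda\le2^\gamma\Lambda$. Since $\gamma<1$, it follows that $\Lambda=0$.
\end{proof}

\end{document}
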